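# Uniform and Near-Optimal Rates for Bayesian Inference via Convex Optimization and Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Mesa, Ma and Coleman proposed a convex program that fits a polynomial map from a source distribution to a log-concave target on $\mathbb R^d$. Their main theorem asserts that, for a fixed target, the KL error vanishes when first the sample size $n$ and then the basis size $K$ tend to infinity. We prove a finite-sample bound that is uniform over all log-concave targets, with no assumption on smoothness, conditioning or support. For a compactly supported source of finite Fisher information, a safeguarded form of the program has error $O\big(dK^{-2/d}+d\sqrt{K\log^3n/n}\big)$ with high probability. Every other source density reduces to this case by a change of variables. We also give a program with finitely many constraints and no sampling whose error is at most $10dK^{-2/d}$. No basis has worst-case error below a constant times $dK^{-2/(d-1)}$, so the approximation rates are sharp up to a constant whenever $\log K\le d^2$.

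## I. Introduction

Bayesian inference combines a prior $p(x)$ on $\mathbb R^d$ and a likelihood $p(y|x)$ into the posterior
$$p(x|y)=\frac{p(x)p(y|x)}{\beta_y},\qquad \beta_y=\int p(x)p(y|x)\,dx .$$
When both factors are log-concave in $x$, the posterior mode solves a convex problem. Credible regions and optimal decisions, however, depend on the whole distribution. A map that carries prior samples to posterior samples gives access to it, and Kim, Mesa, Ma and Coleman [1] showed that finding such a map is also a convex problem. We ask how large that problem must be to reach a given accuracy.

### A. Related work

The consistency theorems of [1] give no rate. Later rates rely on regularity of the target.

- Zech and Marzouk [2] obtain exponential convergence of triangular approximations for positive analytic densities on a cube.
- Baptista, Hosseini, Kovachki, Marzouk and Sagiv [3] give the closest general theory. It bounds the error by combining a stability estimate with the regularity of an exact map.
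- Westermann and Zech [4] treat smooth densities through polynomial surrogates. Irons, Scetbon, Pal and Harchaoui [5] estimate smooth triangular maps from samples of the target.
- Jiang, Chewi and Pooladian [6] and Ghafourpour, Chewi, Figalli and Pooladian [7] analyze convex programs over piecewise linear maps. They assume a smooth, strongly convex potential, and compute the best product or radial approximation.

None of these results bounds the KL error to the target uniformly over the log-concave class. That class contains posteriors with Laplace priors, hard constraints and arbitrarily large condition numbers.

### B. Optimal transport framework

Inference by transport maps is due to El Moselhy and Marzouk [8]. The convexity behind [1] is that of McCann [9]: the KL divergence to a log-concave target is convex on maps with positive definite Jacobian. The same holds for increasing triangular maps.

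We use this convexity for approximation. An average of translates of a transport map is smooth, and Jensen's inequality bounds its error by a quantity that involves only the source. No regularity theory for the map is needed.

### C. Our contribution

Section II proves a uniform bound for the polynomial problem of [1] (Theorem II.3), and replaces its iterated limit by a finite-sample bound (Theorem II.4). Section III passes to arbitrary priors and gives the finite program (Theorem III.2). Section IV proves a lower bound for every basis (Theorem IV.1). Section V states what remains open.

## II. General push-forward theorem

### A. Problem setup

We write $B$ for the closed Euclidean unit ball, $h$ for differential entropy and $J_S$ for the Jacobian of $S$. Matrix inequalities include symmetry. The letter $C$ denotes universal constants.

The target $Q$ has density $q=e^{-V}/\beta$, where $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous. Such a $V$ grows at least linearly and attains its minimum. In this section we normalize $\min V=0$.

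**Assumption 1.** The source $P$ has a density $p$ supported in $rB$, and $\mathbb E|\log p(X)|<\infty$ for $X\sim P$.

The error of a map is $\mathcal L(S)=D(S\#P\,\|\,Q)$. If $J_S\succ0$ on $rB$, then $S$ is injective there, and
$$\mathcal L(S)=\mathbb E\big[V(S(X))-\log\det J_S(X)\big]+\log\beta-h(P).\tag{1}$$
This is the criterion $\mathbb E\log(p/\tilde p_S)(X)$ of [1], where $\tilde p_S=q(S)\det J_S$. We do not require $S$ to be onto.

**Example 1.** Let $Q$ be uniform on $[0,1]$. If $P$ is Gaussian, every polynomial map has infinite error. If $P=Q$ and we fit an affine map to $n\ge2$ samples, the empirical optimum stretches $[\min X_i,\max X_i]$ onto $[0,1]$. Its error is almost surely infinite for every $n$.

Thus polynomial maps cannot be consistent for every source and target, and an empirical fit must be controlled away from the samples. This explains the bounded support in Assumption 1 and the safeguard in Section II-D. We do not use the consistency theorems of [1].

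Fix a degree $m\ge\max(d,2)$ and set
$$K=\binom{m+d}{d},\qquad M=2d+4\log m\le4m .$$
Here $K$ is the number of polynomial basis functions. By John's theorem, there are a point $a$ and a matrix $A\succ0$ such that
$$a+AB\subset\{V\le1\}\subset a+dAB.\tag{2}$$

**Lemma II.1.** We have $\{V\le M\}\subset a+8dm\,AB$ and $-\log Q(V\le M)\le m^{-2}$.

*Proof.* Let $V(x_*)=0$. If $V(x)\le M$, then both $x_*$ and $x_*+(x-x_*)/M$ lie in $\{V\le1\}$. Hence $|A^{-1}(x-a)|\le2dM\le 8dm$.

Next, $V((x+x_*)/2)\le V(x)/2$ gives $\int e^{-V/2}\le2^d\beta$. Therefore
$$Q(V>M)\le2^de^{-M/2}\le(2/e)m^{-2}.$$
Now use $-\log(1-t)\le t/(1-t)$ and $m\ge2$. ∎

### B. The entropy cost of smoothing

Let $Z$ be independent of $X$, with i.i.d. coordinates of density proportional to $(\sin(t/6)/t)^6$. This density is even, positive almost everywhere, and has a finite fourth moment. Its Fourier transform is supported in $[-1,1]$.

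The Fisher information of $P$ is $I(P)=\sum_iI_i$, where $I_i=4\int_{\mathbb R^d}(\partial_i\sqrt p)^2$. It is infinite unless $\sqrt p\in H^1(\mathbb R^d)$.

**Lemma II.2.** As $\sigma\downarrow0$, $h(X+\sigma Z)\to h(X)$. Moreover,
$$h(X+\sigma Z)-h(X)\le C\sigma^2I(P).$$

*Proof.* Adding independent noise cannot decrease entropy. Conversely, relative entropy with respect to a Gaussian is weakly lower semicontinuous, and the second moments converge. Hence $\limsup h(X+\sigma Z)\le h(X)$, which proves the first claim.

Suppose $I(P)<\infty$. Let $G$ be an independent standard Gaussian, and put $Y_0=X+\sigma G$ and $Y_i=Y_{i-1}+\sigma Z_ie_i$. Then $h(X+\sigma Z)\le h(Y_d)$. Convolution does not increase any $I_i$, so de Bruijn's identity gives $h(Y_0)-h(X)\le\sigma^2I(P)/2$.

Let $e^{-g}$ be the density of $Y=Y_{i-1}$. It is a convolution of $p$ with a Gaussian and other noise, so $\partial_i^2g\le\sigma^{-2}$ and $\mathbb E(\partial_ig(Y))^2\le I_i$. For $z\in\mathbb R$ put
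$$\Delta=g(Y+ze_i)-g(Y),\qquad w=1-e^{-\Delta/2}.$$
Then
$$\mathbb Ew^2=\int\big(e^{-g(y+ze_i)/2}-e^{-g(y)/2}\big)^2dy\le z^2I_i/4 .$$
Also $\mathbb E(1-w)^2=1$, so $2\mathbb Ew=\mathbb Ew^2$.

We have $\Delta=-2\log(1-w)\le2w+(1+\Delta_+)w^2$. For $w\le0$ this follows from $\log(1+u)\ge u-u^2/2$ with $u=-w$. For $0<w<1$ it follows by comparing power series.

Finally, $\Delta\le|z\,\partial_ig(Y)|+z^2/(2\sigma^2)$, and $0<w<1$ whenever $\Delta>0$. By Cauchy–Schwarz,
$$\mathbb E\Delta\le2\mathbb Ew^2+\mathbb E|zw\,\partial_ig(Y)|+\frac{z^2}{2\sigma^2}\mathbb Ew^2\le z^2I_i\Big(1+\frac{z^2}{8\sigma^2}\Big).$$
Gibbs' inequality gives $h(Y_i)\le\mathbb Eg(Y_i)$. Averaging over $z=\sigma Z_i$ therefore gives $h(Y_i)-h(Y_{i-1})\le C\sigma^2I_i$. Sum over $i$. ∎

### C. A uniform rate for the truncated basis

Let $\mathcal D_+^K$ be the set of polynomial maps of total degree at most $m$ with $J_S\succ0$ on $rB$. The truncated problem of [1] is

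> **C(K)**  Minimize $\mathcal L(S)$ over $S\in\mathcal D_+^K$.

With $\sigma=8r\sqrt d/m$, define
$$\varepsilon_m(P)=h(X+\sigma Z)-h(X)+m^{-2}+8d^2m^2e^{-m},\qquad \Lambda=\frac{r^2I(P)}{d^2}.$$
Neither quantity involves $Q$. If $P$ is a product of copies of one law on $[-1,1]$ and $r=\sqrt d$, then $\Lambda$ is the Fisher information of that law, whatever the dimension.

**Theorem II.3.** Under Assumption 1, for every log-concave $Q$ there is $S\in\mathcal D_+^K$ with $V\circ S\le M$ on $rB$ and
$$\mathcal L(S)\le\varepsilon_m(P).$$
Moreover, $\varepsilon_m(P)\to0$ as $m\to\infty$. If $I(P)<\infty$, then
$$\varepsilon_m(P)\le C\Lambda\, dK^{-2/d}.$$

*Proof.* Let $P'$ be the law of $X+\sigma Z$. Its density $p'$ is positive everywhere, and its entropy and second moment are finite. Let $Q'$ be $Q$ conditioned on $\{V\le M\}$, with density $q'$.

By the theorems of Brenier [10] and McCann [9, Theorem 4.4], there is a convex function on $\mathbb R^d$ whose gradient $T$ pushes $P'$ to $Q'$, and whose Alexandrov Hessian $H$ satisfies $p'=q'(T)\det H$ almost everywhere. Define
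$$F(x)=\mathbb E\,T(x+\sigma Z).$$
This is the gradient of a smooth convex function, and its values lie in $\{V\le M\}$.

*Step 1: the error of $F$.* The difference quotients $\langle T(y+tv)-T(y),v\rangle/t$ are nonnegative and converge almost everywhere to $\langle H(y)v,v\rangle$. Fatou's lemma gives $J_F(x)\succeq\mathbb EH(x+\sigma Z)$. By Jensen's inequality,
$$\mathbb EV(F(X))\le\mathbb E_{Q'}V,$$
$$\mathbb E\log\det J_F(X)\ge\mathbb E_{P'}\log\det H=h(Q')-h(P').$$
Since $h(Q')=\mathbb E_{Q'}V+\log\beta+\log Q(V\le M)$, Lemma II.1 shows that the right side of (1), evaluated at $F$, is at most
$$h(P')-h(P)+m^{-2}.\tag{3}$$

*Step 2: truncation.* Bernstein's inequality [11] states that a bounded function $f$ with spectrum in $[-1/\sigma,1/\sigma]^d$ satisfies $\|\partial_if\|_\infty\le\|f\|_\infty/\sigma$. It applies to vector-valued functions by taking inner products with unit vectors.

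Take $f=A^{-1}(F-a)$, which is bounded by $8dm$. Each derivative along a vector of length at most $r$ multiplies this bound by at most $r\sqrt d/\sigma=m/8$.

Let $F_m$ be the Taylor polynomial of $F$ of degree $m$ at the origin. It is again a gradient, so $E=J_{F_m}-J_F$ is symmetric. On $rB$, Taylor's theorem gives
$$\max\big\{|A^{-1}(F_m-F)|,\ r\|A^{-1}E\|\big\}\le8dm\,\frac{(m/8)^{m+1}}{m!}\le\eta:=dm^2e^{-m}.$$
Here we used $m!\ge(m/e)^m$ and $e^2<8$. The symmetric matrix $A^{-1/2}EA^{-1/2}$ is similar to $A^{-1}E$. Consequently $E\succeq-\eta A/r$, regardless of the condition number of $A$.

*Step 3: restoring the constraints.* Put $\theta=4\eta$ and
$$S_0(x)=a+\frac{Ax}{2r},\qquad S=\frac{F_m+\theta S_0}{1+\theta}.$$
For $x\in rB$, Step 2 lets us write
$$S(x)=\frac{F(x)+\theta(a+Az)}{1+\theta}\quad\text{with }|z|\le3/4.$$
By (2) and convexity, $V(S)\le\min\{M,V(F)+\theta\}$. Also
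$$(1+\theta)J_S=J_F+E+2\eta A/r\succeq J_F+\eta A/r\succ0 .$$
Thus $S\in\mathcal D_+^K$, and $\mathcal L(S)$ exceeds (3) by at most $(d+1)\theta\le8d^2m^2e^{-m}$.

*Step 4: the rate.* Lemma II.2 gives $\varepsilon_m(P)\to0$. The Cramér–Rao inequality gives $\Lambda\ge1$, so the same lemma yields $\varepsilon_m(P)\le C\Lambda d^3/m^2$. Finally $K\le(2em/d)^d$, that is, $d/m\le2eK^{-1/d}$. ∎

### D. Stochastic convex optimization with finitely many samples

Let $\mathcal W$ be the set of polynomial maps of degree at most $m$ with $J_S\succeq0$ and $V\circ S\le M$ on $rB$. We shrink it slightly toward $S_0$:
$$\mathcal W_n=\Big\{\frac{nS+S_0}{n+1}:S\in\mathcal W\Big\}\subset\mathcal D_+^K .$$
This set is convex and compact, and its definition does not involve $\beta$. For i.i.d. samples $X_1,\dots,X_n$ from $P$, we minimize the empirical objective of [1] over it.

> **D′(K,n)**  Minimize $\displaystyle\frac1n\sum_{i=1}^n\big[V(S(X_i))-\log\det J_S(X_i)\big]$ over $S\in\mathcal W_n$.

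The objective is convex and lower semicontinuous, so a minimizer exists.

**Theorem II.4.** Let Assumption 1 hold, let $Q$ be any log-concave target, and let $n\ge K$. With probability at least $1-n^{-K}$, every minimizer $S_{K,n}$ of **D′(K,n)** satisfies
$$\mathcal L(S_{K,n})\le\varepsilon_m(P)+Cd\sqrt{\frac{K\log^3n}{n}} .$$
If $I(P)<\infty$, this is at most
$$Cd\bigg(\Lambda K^{-2/d}+\sqrt{\frac{K\log^3n}{n}}\bigg).$$
Under Assumption 1 alone, $\mathcal L(S_{K,n})\to0$ almost surely whenever $K=K(n)\to\infty$ and $K\log^3n/n\to0$.

*Proof.* Note that $d\le m<K\le n$. Give polynomial maps the norm $\|S\|_A=\sup_{rB}|A^{-1}S|$, and put $N_S=rA^{-1/2}J_SA^{-1/2}$.

Kellogg's inequality [12] states that $\sup_B|\nabla f|\le m^2\sup_B|f|$ for polynomials of degree at most $m$. For gradient maps, the similarity argument of Step 2 then gives $\|N_S\|\le m^2\|S\|_A$ on $rB$.

By Lemma II.1 and (2), every $S\in\mathcal W_n$ and $x\in rB$ satisfy
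$$\|S-a\|_A\le8dm,\qquad\frac{\mathrm{Id}}{4n}\preceq N_S(x)\preceq8dm^3\,\mathrm{Id},\qquad S(x)+\frac{AB}{4n}\subset\{V\le M\}.\tag{4}$$
The loss $\ell_S=V(S)-\log\det N_S$ differs from the summand in **D′(K,n)** by a constant. By (4), its values lie in a fixed interval of length at most $Cd\log n$.

Let $S,S'\in\mathcal W_n$ with $\|S-S'\|_A\le\delta\le1/(4n)$. The last part of (4) and convexity give $|V(S)-V(S')|\le4nM\delta$. The middle part and Weyl's eigenvalue inequality give
$$|\log\det N_S-\log\det N_{S'}|\le4ndm^2\delta.$$
With $\delta=1/(20n^5)$, it follows that $|\ell_S-\ell_{S'}|\le1/n$ on $rB$.

Polynomial gradient maps of degree at most $m$ form a space of dimension $\binom{m+d+1}{d}-1<2K$. By the volume bound for nets, $\mathcal W_n$ has a $\delta$-net of size at most $(1+16dm/\delta)^{2K}\le n^{CK}$. Hoeffding's inequality and a union bound give, with probability at least $1-n^{-K}$,
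$$\sup_{S\in\mathcal W_n}\Big|\frac1n\sum_i\ell_S(X_i)-\mathbb E\ell_S(X)\Big|\le Cd\sqrt{\frac{K\log^3n}{n}}.\tag{5}$$

The map of Theorem II.3 lies in $\mathcal W$. Shrinking it into $\mathcal W_n$ increases (1) by at most $(d+1)/n$. Comparing $S_{K,n}$ with this shrunken map and using (5) twice proves the first bound. The second follows from Theorem II.3. Almost sure convergence follows from the Borel–Cantelli lemma. ∎

## III. Optimal transport and Bayesian inference

### A. Problem setup

Now let the prior $P$ have any density, and suppose that the posterior $Q$ is log-concave. Take the lower semicontinuous version of $V(x)=-\log p(x)-\log p(y|x)$, so that $\beta=\beta_y$.

The Rosenblatt transform $R$, whose components are the successive conditional distribution functions of $P$, pushes $P$ to the uniform law on $[0,1]^d$. For a product prior it acts coordinatewise.

A further coordinatewise change gives a map $R_0$ that pushes $P$ to the density $\prod_i\cos^2(\pi x_i/2)$ on $[-1,1]^d$. For this density $\Lambda=\pi^2$. Theorems II.3 and II.4 therefore hold for every prior, with universal constants, for maps of the form $S\circ R_0$.

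Like the positivity constraint in [1], the constraints of **D′(K,n)** range over a continuum. We now obtain the same approximation rate with finitely many constraints, using triangular maps.

### B. A finite convex problem

The construction pairs Jensen's bound at conditional means with the Edmundson–Madansky bound at vertices, as in stochastic programming [13]. Its entropy term, a sum of logarithms of gaps, is familiar from one-dimensional Lagrangian schemes [14].

Fix $N\ge2$, and for $0\le j\le N$ put $b_j=30j^2(N-j)^2/(N^5-N)$. Direct summation gives
$$\sum_jb_j=1,\qquad\sum_{j=0}^{N-1}\big(\sqrt{b_{j+1}}-\sqrt{b_j}\big)^2=\frac{10}{N^2+1}.\tag{6}$$
Let $\phi_0,\dots,\phi_{N-1}$ be the piecewise linear hat functions on $[0,1]$ with knots $s_j=b_0+\dots+b_j$. They sum to one, and their integrals are $w_j=(b_j+b_{j+1})/2$.

For a word $\alpha$ over $\{0,\dots,N-1\}$, write $w_\alpha=\prod_lw_{\alpha_l}$ and $\phi_\alpha(u)=\prod_l\phi_{\alpha_l}(u_l)$. Empty products equal one. Introduce a real variable $c_\alpha$ for each word of length $1,\dots,d$. For words $k$ of length $d$, set
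$$x_k=(c_{k_1},c_{k_1k_2},\dots,c_k),\qquad S^c(u)=\sum_{|k|=d}x_k\phi_k(u).$$
This map is triangular and uses $K=N^d$ basis functions.

> **E(K)**  Subject to $c_{\alpha j}>c_{\alpha(j-1)}$, minimize
> $$\mathcal F(c)=\sum_{|k|=d}w_kV(x_k)-\sum_{0\le|\alpha|<d}w_\alpha\sum_{j=1}^{N-1}b_j\log\frac{c_{\alpha j}-c_{\alpha(j-1)}}{b_j}.$$

This is a convex program in fewer than $2K$ variables. One evaluation of its objective takes $K$ evaluations of $V$.

Divide $(0,1)$ into consecutive intervals $U_0,\dots,U_{N-1}$ of lengths $w_j$.

**Lemma III.1.** Let $t$ be the quantile function of a log-concave density on $\mathbb R$, and let $c_j$ be its mean on $U_j$. Then
$$\int_0^1\log t'\le\sum_{j=1}^{N-1}b_j\log\frac{c_j-c_{j-1}}{b_j}+\frac{10}{N^2}.$$

*Proof.* Let $g_j$ be the tent function of height one on $U_{j-1}\cup U_j$, with its peak at their common endpoint. Tonelli's theorem gives $c_j-c_{j-1}=\int g_jt'$. Put $\lambda_j=b_j/(c_j-c_{j-1})$, $\lambda_0=\lambda_N=0$, and $g=\sum_j\lambda_jg_j$. Then $\int gt'=1$, so Jensen's inequality gives
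$$\int\log t'\le-\int\log g .$$

On $U_j$, the function $g$ runs linearly from $\lambda_j$ to $\lambda_{j+1}$. For $0<j<N-1$, the mean of $\log g$ there is
$$\tfrac12\log(\lambda_j\lambda_{j+1})+s\coth s-1,\qquad s=\tfrac12\log(\lambda_{j+1}/\lambda_j).$$

We claim that $s\coth s-1\ge\zeta s-\zeta^2$ for $|\zeta|\le1$. If $|s|\ge2$, then $|s|-1$ lies between the two sides. If $|s|\le2$, then $s^2/4$ does. Indeed,
$$\frac{s\coth s-1}{s^2}=\sum_{l\ge1}\frac{2}{s^2+\pi^2l^2}$$
decreases in $|s|$ and exceeds $1/4$ at $s=2$.

Taking $\zeta=\zeta_j=(b_{j+1}-b_j)/(b_{j+1}+b_j)$ gives
$$\int_{U_j}\log g\ge\tfrac12b_j\log\lambda_j+\tfrac12b_{j+1}\log\lambda_{j+1}-w_j\zeta_j^2 .$$
On the two end intervals this holds with equality, where $0\log0=0$. Sum over $j$, and use $w_j\zeta_j^2\le(\sqrt{b_{j+1}}-\sqrt{b_j})^2$ together with (6). ∎

**Theorem III.2.** For every prior density and every log-concave posterior, **E(K)** has a minimizer $c^*$, and
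$$D\big((S^{c^*}\!\circ R)\#P\,\|\,Q\big)\le\mathcal F(c^*)+\log\beta_y\le10\,dK^{-2/d}.$$

*Proof.* Let $c$ be feasible. For $s_{j-1}<u_i<s_j$,
$$\partial_iS^c_i(u)=\sum_{|\alpha|=i-1}\phi_\alpha(u)\,\frac{c_{\alpha j}-c_{\alpha(j-1)}}{b_j}>0 .$$
Thus $S^c$ is injective and Lipschitz, and (1) holds with the uniform source, whose entropy is zero. Apply Jensen's inequality to $V(S^c(u))$ and to each $\log\partial_iS_i^c(u)$, and integrate over the cube. This proves the first inequality for every feasible $c$.

For the second, let $T$ be the Knothe–Rosenblatt map from the uniform law to $Q$. Its component $T_i(u_1,\dots,u_{i-1},\cdot)$ is the quantile function of the $i$th coordinate of $Q$ given the preceding ones. By Prékopa's theorem these conditional laws are log-concave. The chain rule for entropy gives $\sum_i\int\log\partial_iT_i=h(Q)$.

For $|\alpha|=i$, let $c_\alpha$ be the mean of $T_i$ on the box $U_\alpha=U_{\alpha_1}\times\dots\times U_{\alpha_i}$. This $c$ is feasible, and $x_k$ is the mean of $T$ on $U_k$. Hence
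$$\sum_kw_kV(x_k)\le\int V(T(u))\,du=\mathbb E_QV .$$
Apply Lemma III.1 in the variable $u_i$, and average the preceding variables over each box $U_\alpha$ with $|\alpha|=i-1$. Concavity of the logarithm gives
$$\int\log\partial_iT_i\le\sum_{|\alpha|=i-1}w_\alpha\sum_jb_j\log\frac{c_{\alpha j}-c_{\alpha(j-1)}}{b_j}+\frac{10}{N^2}.$$
Summing over $i$,
$$\mathcal F(c)\le\mathbb E_QV-h(Q)+\frac{10d}{N^2}=-\log\beta_y+10dK^{-2/d}.$$

Finally, extend $\mathcal F$ by $+\infty$ outside the feasible set. It is lower semicontinuous, and it is coercive because $V$ grows at least linearly. So a minimizer exists. ∎

**Remark 1.** If $d\ge2$ and $Q$ is uniform on a convex body, then $T_d$ is affine in $u_d$. Use only the two hat functions $1-u_d$ and $u_d$ in the last coordinate. In the proof, take their coefficients to be the box means of $T_d$ at $u_d=0$ and $u_d=1$. The points $x_k$ still lie in the body, and by Jensen's inequality the last coordinate loses no entropy. The error is then at most $10(d-1)/N^2$ with $K=2N^{d-1}$.

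## IV. Results

### A. Comparison to the best possible basis

Caps of a ball are the classical obstruction to approximating convex bodies [15]. We combine them with Helly's theorem, which plays a related role in the theory of sampled convex programs [16].

**Theorem IV.1.** Let $d\ge2$. Let $\mathcal S$ be a convex set of maps, of affine dimension at most $k$, on which $S\mapsto h(S\#P)$ is concave. Then
$$\sup_Q\,\inf_{S\in\mathcal S}D(S\#P\,\|\,Q)\ge\frac d3\,(2k+2)^{-2/(d-1)},$$
even when $Q$ ranges only over uniform laws on convex bodies between $\frac12B$ and $B$.

*Proof.* Put $t=\frac12(2k+2)^{-2/(d-1)}$. A cap of $B$ of depth $t$ has base radius at most $\sqrt{2t}$, and it lies inside the half-ball on the same base. By monotonicity of surface area, it covers at most a fraction
$$\tfrac12(2t)^{(d-1)/2}=\frac1{4(k+1)}$$
of the unit sphere. The cap also lies in the shell $1-t\le|x|\le1$. In polar coordinates, its relative volume is therefore at most $\min(1,dt)/(4(k+1))$.

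Removing any $k+1$ such caps leaves a convex body $L\supset\frac12B$. Since $-\log(1-f)\le4f/3$ for $0\le f\le1/4$,
$$\log\operatorname{vol}L\ge\log\operatorname{vol}B-dt/3 .$$

Let $\delta$ exceed the supremum in the statement. For each unit vector $u$, let $\mathcal S_u$ be the set of $S\in\mathcal S$ such that, almost surely, $S(X)\in B$ and $\langle S(X),u\rangle\le1-t$, and such that
$$h(S\#P)\ge\log\operatorname{vol}B-dt/3-\delta .$$
These sets are convex. Any $k+1$ of them intersect. Indeed, for the corresponding $L$ some map has error less than $\delta$, and this map takes values in $L$ and has entropy at least $\log\operatorname{vol}L-\delta$.

By Helly's theorem, every finite family of the sets $\mathcal S_u$ intersects. Finitely many half-spaces $\{\langle x,u\rangle\le1-t\}$ can cut out a body whose volume is arbitrarily close to $(1-t)^d\operatorname{vol}B$. A law on a body has entropy at most the logarithm of its volume. Hence
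$$-dt/3-\delta\le d\log(1-t)\le-dt,$$
so $\delta\ge2dt/3$. ∎

The hypothesis holds for the maps with positive definite Jacobian, and for the increasing triangular maps, built from any fixed $K$ basis functions. There $k\le dK$, and the lower bound is at least $dK^{-2/(d-1)}/108$. This has three consequences.

- If $\log K\le d^2$, then $K^{-2/(d-1)}\ge e^{-4}K^{-2/d}$. In this range Theorem III.2, and Theorem II.3 with $\Lambda=\pi^2$, are optimal up to universal constants. The range covers errors down to exponentially small in $d$.
- For uniform targets, Remark 1 is optimal up to a universal constant for every $N$.
- For small $\epsilon$, the basis size needed for worst-case error $\epsilon d$ lies between $(c/\epsilon)^{(d-1)/2}$ and $(C/\epsilon)^{d/2}$, with $c>0$ universal.

### B. Bayesian credible regions and Bayes risk

Suppose a fitted map has error at most $\delta$. By Pinsker's inequality, the fitted and true posterior probabilities of every region differ by at most $\sqrt{\delta/2}$. For a loss with values in $[0,1]$, an action that is optimal under the fitted law is therefore within $\sqrt{2\delta}$ of the least posterior expected loss.

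For **E(K)** these two bounds are $\sqrt{5d}/N$ and $\sqrt{20d}/N$. They apply to the sparse linear and logistic regression models of [1], for every design matrix and every data set.

## V. Discussion

Log-concavity alone controls the accuracy of the convex programs studied here. The bounds do not depend on the target, and for consistency the number of samples need only exceed the basis size by logarithmic factors. Theorem IV.1 also marks a limit of the method: a fixed basis that serves every log-concave target to small error must have size exponential in $d$.

Three questions remain. For general targets and $\log K\gg d^2$, the exponents $2/d$ and $2/(d-1)$ leave a gap. We have not shown that the sampling term in Theorem II.4 is optimal. Finally, our bounds concern the size and accuracy of the programs, and we have not analyzed the running time of a particular solver.
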